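# A Short Inductive Proof of the PAC Bound for Boosted p-Norm Learners

Claude

*Autonomous unpublished manuscript*

**Abstract**

Servedio showed that Adaboost, run with a center-of-mass weak learner, PAC learns linear threshold functions from about as many examples as the online $p$-norm algorithms need. We give a short, self-contained proof of this theorem for the same algorithm and all $2\le p\le\infty$, with slightly better logarithmic factors. The generalization bound comes from a single induction on the number of examples, whose step is one Perceptron-like update. The proof needs no ghost sample, shattering argument, covering number, Sauer lemma or concentration inequality.

## 1 INTRODUCTION

Suppose that examples from a bounded set $X\subseteq\mathbb R^n$ are labeled by $\mathrm{sign}(u\cdot x)$, and that $|u\cdot x|\ge\delta_{u,X}>0$ throughout $X$. For dual exponents $p\ge 2$ and $q$, the main theorem of Servedio [15] (Theorem 9 there, extended to $p=\infty$ in Claim 10) states that a natural boosting algorithm reaches error $\epsilon$ from

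$$\tilde O\left(\frac1\epsilon\cdot\frac{\|u\|_q^2\|X\|_p^2}{\delta_{u,X}^2}\right)$$

examples. It is fairly easy to show that the algorithm attains a large margin on its sample. The difficulty lies in showing that this forces the error to decay almost like $1/m$ in the sample size $m$.

We prove this implication directly. Consider the inaccurate weight vectors that have had a large margin on every example so far, and single out one of them. It errs on the next example with probability at least $\epsilon$. If it does, and another of these vectors keeps its large margin, then the two lie on opposite sides of a slab. But when a slab is removed from a ball, one of the two remaining caps fits in a smaller ball. This gives a two-term recurrence for the failure probability, and the recurrence gives the theorem.

Section 2 fixes notation and Section 3 recalls the weak learner. Section 4 proves the margin bound, the generalization bound and the main theorem. Section 5 compares the result and its proof with earlier ones. The one standard inequality we need beyond those of Hölder and Minkowski is proved in Appendix A.

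### 1.1 RELATED WORK

The proof in [15] estimates a fat-shattering dimension and then quotes a generalization theorem from Bartlett and Shawe-Taylor [2], which rests on symmetrization and covering numbers. Zhang [16] showed that covering numbers of linear classes can instead be obtained from online mistake bounds. The Rademacher margin bounds of Kakade, Sridharan and Tewari [10] have short proofs, but they give a sample size quadratic in $1/\epsilon$.

The simplest earlier route that we know is the recent argument of Høgsgaard [9]. It is written for voting classifiers but adapts to the present setting. It draws a small ghost sample consisting entirely of errors, applies exchangeability, and counts the possible ghost sets using a Rademacher bound on their VC dimension and Sauer's lemma. Hanneke and Kontorovich [8] use a similar ghost sample for the support vector machine, and Bourneuf, Charbit and Thomassé [3] prove a related net theorem for partial concept classes.

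Our contribution is the induction in Theorem 4, which replaces both the ghost sample and the counting. The other ingredients adapt known ideas. Lemma 2 is the margin analysis of [13, 14], shortened by writing it with hyperbolic functions as in Rudin, Schapire and Daubechies [12]. Lemma 3 uses a form of the potential from the online $p$-norm analyses [6, 7]. The principle that one of two outcomes must simplify the version space is Littlestone's [11], and Zhang [16] is our precedent for using online learning to analyze all large-margin vectors at once.

## 2 PRELIMINARIES

Fix $2\le p\le\infty$ and let $1/p+1/q=1$. Write $\|X\|_p=\sup_{x\in X}\|x\|_p$ and $\delta_{u,X}=\inf_{x\in X}|u\cdot x|$. As in [15], the first is assumed finite and the second positive. Put

$$\gamma=\frac{\delta_{u,X}}{2\|u\|_q\|X\|_p}\le\frac12 .$$

Rescaling $u$ changes neither the labels nor $\gamma$, so we take $\|u\|_q=1$.

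The following substitute for the parallelogram law is standard (see [1], or Appendix A).

**Smoothness Inequality:** For $2\le r<\infty$ and $s,z\in\mathbb R^n$,

$$\|s+z\|_r^2+\|s-z\|_r^2\le2\|s\|_r^2+2(r-1)\|z\|_r^2 .$$

To treat all $p$ together, we set

$$r=\min\{p,\ 2+2\ln n\},\qquad K=(r-1)\,n^{2/r-2/p}.$$

Then $1\le K\le e(r-1)$, so $K=O(\min\{p,\log 2n\})$. Since $r\le p$, the usual comparison of norms gives

$$\|z\|_p\le\|z\|_r\qquad\text{and}\qquad(r-1)\|z\|_r^2\le K\|z\|_p^2 .\tag{1}$$

### 2.1 PAC LEARNING

The learner receives $m$ independent examples $x$ from an unknown distribution $\mathcal D$ on $X$, each with its label $y=\mathrm{sign}(u\cdot x)$. The *error* of a hypothesis $h$ is $\Pr_{x\sim\mathcal D}[h(x)\ne y]$. A *strong learner* must, for every $\mathcal D$ and all $0<\epsilon,\delta<1$, achieve error at most $\epsilon$ with probability at least $1-\delta$.

We represent a labeled example by the *signed example* $z=yx/\|X\|_p$, and the sample by $z^1,\dots,z^m$. Every signed example satisfies

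$$\|z\|_p\le1\qquad\text{and}\qquad u\cdot z\ge2\gamma .\tag{2}$$

The hypothesis $\mathrm{sign}(v\cdot x)$ has error at most $\Pr_z[v\cdot z\le0]$.

## 3 THE p-NORM WEAK LEARNER

Given a distribution $D$ on the sample, the weak learner of [15] forms the center of mass $c=\sum_iD(i)z^i$ and returns $x\mapsto w\cdot x/\|X\|_p$. For finite $p$, the vector $w$ has coordinates

$$w_k=\mathrm{sign}(c_k)\,|c_k|^{p-1}/\|c\|_p^{p-1}.$$

For $p=\infty$, it is the average of the signed basis vectors $\mathrm{sign}(c_k)e_k$ over those $k$ with $|c_k|=\|c\|_\infty$.

**Lemma 1** *The vector $w$ satisfies $\|w\|_q=1$ and $w\cdot c\ge2\gamma$.*

**Proof:** Hölder's inequality and (2) give $\|c\|_p\ge u\cdot c\ge2\gamma$, so in particular $w$ is well defined. Substitution gives $\|w\|_q=1$ and $w\cdot c=\|c\|_p$, using $(p-1)q=p$ when $p$ is finite. ■

## 4 FROM THE WEAK LEARNER TO A STRONG LEARNER

### 4.1 BOOSTING GIVES A LARGE MARGIN

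In our notation, Adaboost [5] runs as follows. Let $D_1$ be uniform on the sample. In round $t=1,\dots,T$, obtain $c^t$ and $w^t$ from the weak learner on $D_t$, and set

$$\alpha_t=\operatorname{artanh}(w^t\cdot c^t),\qquad D_{t+1}(i)=D_t(i)\,e^{-\alpha_t w^t\cdot z^i}/Z_t ,$$

where $Z_t$ makes the weights sum to one. The output is $\mathrm{sign}(v\cdot x)$, where

$$v=\frac1A\sum_t\alpha_tw^t,\qquad A=\sum_t\alpha_t .$$

This is the algorithm of [15]: the weak error there is $\epsilon_t=(1-w^t\cdot c^t)/2$, so $\alpha_t=\frac12\ln\frac{1-\epsilon_t}{\epsilon_t}$. (If $\epsilon_t=0$, then $w^t\cdot z^i=1$ for all $i$. As usual, we then stop and output $v=w^t$, for which the next lemma is immediate.) The parameter settings of [15] give $T>2\gamma^{-2}\ln m$, and half as many rounds suffice.

**Lemma 2** *If $m\ge2$ and $T\ge\gamma^{-2}\ln m$, then $\|v\|_q\le1$ and $v\cdot z^i\ge\gamma/2$ for every $i$.*

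**Proof:** The norm bound holds because $v$ is a convex combination of unit vectors. By convexity, $e^{-\alpha a}\le\cosh\alpha-a\sinh\alpha$ for $|a|\le1$. Averaging under $D_t$ gives

$$Z_t\le\cosh\alpha_t-\tanh\alpha_t\,\sinh\alpha_t=1/\cosh\alpha_t .$$

Lemma 1 gives $\tanh\alpha_t\ge2\gamma$, and $\tanh$ is concave on $[0,\infty)$, so

$$\ln\cosh\alpha_t=\int_0^{\alpha_t}\tanh a\,da\ \ge\ \tfrac12\alpha_t\tanh\alpha_t\ \ge\ \gamma\alpha_t .$$

Unrolling the weight updates now yields

$$e^{-A\,v\cdot z^i}=m\,D_{T+1}(i)\prod_tZ_t\le m\,e^{-\gamma A}.$$

Thus $v\cdot z^i\ge\gamma-(\ln m)/A$. Finally, $\alpha_t\ge\tanh\alpha_t\ge2\gamma$ gives $A\ge2\gamma T\ge(2\ln m)/\gamma$. ■

### 4.2 REMOVING A SLAB FROM A BALL

Fix a margin $\theta>0$ and let $d=4K/\theta^2$. For $s\in\mathbb R^n$ and real $j$, define

$$\Phi(v,s)=d\,\bigl(1-2\,v\cdot s+\|s\|_r^2\bigr),\qquad B(s,j)=\{v:\ \|v\|_q\le1,\ \Phi(v,s)\le j\}.$$

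When $p=2$ and $v$ is a unit vector, $\Phi(v,s)=d\|v-s\|_2^2$, so we picture $B(s,j)$ as a ball with center $s$.

The set $B(0,d)$ is the entire unit ball of the $q$-norm. At the other extreme, $B(s,j)$ is empty for $j<0$. Indeed, $\|v\|_q\le 1$ implies $v\cdot s\le\|s\|_p\le\|s\|_r$, and hence $\Phi(v,s)\ge d(1-\|s\|_r)^2\ge 0$.

**Lemma 3** *For every $s$ and every $z$ with $\|z\|_p\le1$, there is a point $s'=s'(s,z)$ such that $B(s',j-1)$ contains one of the two caps*

$$\{v\in B(s,j):v\cdot z\le0\},\qquad\{v\in B(s,j):v\cdot z\ge\theta\}.$$

**Proof:** Let $\eta=\theta/(2K)$ and $\Delta_\pm=d\,(\|s\pm\eta z\|_r^2-\|s\|_r^2)$. The smoothness inequality and (1) give $\Delta_++\Delta_-\le2dK\eta^2=2$. Also,

$$\Phi(v,s\pm\eta z)-\Phi(v,s)=\Delta_\pm\mp\frac{4\,v\cdot z}{\theta}.$$

If $\Delta_-\le-1$, then $s'=s-\eta z$ lowers $\Phi$ by at least $1$ on the first cap. Otherwise $\Delta_+\le3$, and $s'=s+\eta z$ lowers $\Phi$ by at least $1$ on the second. ■

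### 4.3 A LARGE MARGIN GIVES SMALL ERROR

Fix $0<\epsilon<1$. Call $v$ *bad* if $\|v\|_q\le1$ and $\Pr_z[v\cdot z\le0]\ge\epsilon$. Say that $v$ *survives* a list of signed examples if $v\cdot z\ge\theta$ for each $z$ in the list.

**Theorem 4** *The probability that some bad vector survives $z^1,\dots,z^m$ is at most $(2/\epsilon)^d(1-\epsilon/2)^m$.*

**Proof:** Let $F(m,j)=(2/\epsilon)^j(1-\epsilon/2)^m$. We show by induction on $m$ that, for all $s$ and $j$, the event

$$E=\{\text{some bad vector in }B(s,j)\text{ survives }z^1,\dots,z^m\}$$

has probability at most $F(m,j)$.¹ The theorem is the case $s=0$, $j=d$. The claim holds for $m=0$, because either $j<0$ and $B(s,j)$ is empty, or $F(0,j)\ge1$.

For $m\ge1$, take $s'=s'(s,z^m)$ from Lemma 3 and let

$$E'=\{\text{some bad vector in }B(s',j-1)\text{ survives }z^1,\dots,z^{m-1}\}.$$

Conditioning on $z^m$ fixes $s'$ and leaves the distribution of the other examples unchanged. Hence $\Pr[E']\le F(m-1,j-1)$ by induction.

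Now condition instead on $z^1,\dots,z^{m-1}$, and let $W$ be the set of bad vectors in $B(s,j)$ that survive them. If $W$ is empty, then $E$ cannot occur. Otherwise fix any $v^0\in W$. If $E$ occurs and $v^0\cdot z^m\le0$, then $W$ meets both caps of Lemma 3, so it meets $B(s',j-1)$ and $E'$ occurs. Thus $E\setminus E'$ requires $v^0\cdot z^m>0$, which has conditional probability at most $1-\epsilon$ because $v^0$ is bad.

By induction, $\Pr[W\ne\emptyset]\le F(m-1,j)$. Therefore

$$\Pr[E]\le(1-\epsilon)\,F(m-1,j)+F(m-1,j-1)=F(m,j).\qquad■$$

¹ *All these events are Borel. The bad vectors form a compact set by Fatou's lemma, so the condition defining $E$ is closed in $(s,z^1,\dots,z^m)$, and $s'$ is a Borel function of $z^m$. The vector $v^0$ serves only to bound one section of $E\setminus E'$, so it need not be chosen measurably.*

The main theorem follows.

**Theorem 5** *Let $2\le p\le\infty$. Adaboost, run with the weak learner of Section 3 for any $T\ge\gamma^{-2}\ln m$ rounds, is a strong learner for $u$ on $X$ with any sample size*

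$$m\ \ge\ \frac2\epsilon\left(d\ln\frac2\epsilon+\ln\frac1\delta\right),\qquad\text{where}\quad d=64K\,\frac{\|u\|_q^2\|X\|_p^2}{\delta_{u,X}^2}.$$

*In particular, with the parameter settings of [15], its sample complexity is $\tilde O\bigl(\epsilon^{-1}\|u\|_q^2\|X\|_p^2/\delta_{u,X}^2\bigr)$.*

**Proof:** Take $\theta=\gamma/2$, so that $4K/\theta^2$ is the stated $d$. By Lemma 2, the output vector has $\|v\|_q\le1$ and survives the sample. If its error exceeds $\epsilon$, it is bad. By Theorem 4, this has probability at most $(2/\epsilon)^de^{-\epsilon m/2}\le\delta$. ■

## 5 DISCUSSION

Nothing is lost in the logarithms hidden by the $\tilde O$. For $m\ge2$, put

$$\epsilon=\frac2m\left(d\ln m+\ln\frac1\delta\right).$$

Then $2/\epsilon\le m$, so Theorem 5 bounds the error by $\epsilon$ with probability at least $1-\delta$ (trivially so if $\epsilon\ge1$). The explicit bound in [15] is

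$$O\left(\frac1m\left(\gamma^{-2}\log n\,\log^2m+\log\frac m\delta\right)\right).$$

In the leading term we save a factor of $\log m$ and replace $\log n$ by $\min\{p,\log 2n\}$. We do not claim this rate as new, since the method of [9] can also deliver it.

### 5.1 THE CASES p = 2 AND p = ∞

For $p=2$ we have $K=1$, and the smoothness inequality is the parallelogram law. The bound is then independent of $n$, which recovers the refinement in Section 5.1 of [15]. For $p=\infty$ we have $K\le e(1+2\ln n)$, which recovers Claim 10 of [15] with no separate argument.

### 5.2 COMPARISON WITH THE GHOST-SAMPLE PROOF

Both our proof and the one adapted from [9] need a margin bound for Adaboost and one geometric fact about the $p$-norm. There the fact is an estimate for sums with many random signs. Here it is the smoothness inequality, which involves one sign.

From that point, the ghost-sample proof enlarges the sample, averages over its splittings, bounds the VC dimension of an auxiliary set system, invokes Sauer's lemma, and estimates binomial coefficients with a tuned ghost size. Lemma 3 and Theorem 4 replace all five steps, and they use no randomness other than the sample. The price is generality: our induction relies on an online potential, whereas [9] also covers voting over VC classes that have no finite mistake bound.

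The recurrence in Theorem 4 has the form of Pascal's rule, as does the one in the usual proof of Sauer's lemma, but it acts directly on probabilities. The same induction therefore works with

$$F(m,j)=\sum_{0\le i\le j}\binom mi(1-\epsilon)^{m-i}.$$

This is the familiar bound for sample compression schemes (see Floyd and Warmuth [4]). Here it holds for all large-margin vectors at once, although none of them has been compressed.

## 6 OPEN QUESTIONS

Theorem 4 requires a large margin on every example. Is there an equally short induction that allows a few exceptions? Also, for the exact support vector machine the factor $\ln(2/\epsilon)$ can be removed [8]. We do not know whether it can be removed for the boosting algorithm studied here.

## References

[1] K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms, *Invent. Math.* **115** (1994), 463-482.

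[2] P. Bartlett and J. Shawe-Taylor. Generalization performance of support vector machines and other pattern classifiers, *in* "Advances in Kernel Methods – Support Vector Learning," MIT Press (1999), 43-54.

[3] R. Bourneuf, P. Charbit and S. Thomassé. A dense neighborhood lemma: applications of partial concept classes to domination and chromatic number, preprint (2025).

[4] S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension, *Machine Learning* **21** (1995), 269-304.

[5] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting, *J. Comp. System Sci.* **55**(1) (1997), 119-139.

[6] C. Gentile and N. Littlestone. The robustness of the p-norm algorithms, *in* "Proc. 12th Ann. Conf. on Comp. Learning Theory" (1999), 1-11.

[7] A. Grove, N. Littlestone and D. Schuurmans. General convergence results for linear discriminant updates, *in* "Proc. 10th Ann. Conf. on Comp. Learning Theory" (1997), 171-183.

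[8] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM, arXiv:2609.17845 (2026).

[9] M. M. Høgsgaard. Tight generalization bound for AdaBoost, arXiv:2607.26838 (2026).

[10] S. Kakade, K. Sridharan and A. Tewari. On the complexity of linear prediction: risk bounds, margin bounds, and regularization, *in* "Advances in Neural Information Processing Systems 21" (2008), 793-800.

[11] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, *Machine Learning* **2** (1988), 285-318.

[12] C. Rudin, R. Schapire and I. Daubechies. Analysis of boosting algorithms using the smooth margin function, *Annals of Statistics* **35**(6) (2007), 2723-2768.

[13] R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods, *Annals of Statistics* **26**(5) (1998), 1651-1686.

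[14] R. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions, *in* "Proc. 11th Ann. Conf. on Comp. Learning Theory" (1998), 80-91.

[15] R. Servedio. PAC analogues of Perceptron and Winnow via boosting the margin, *in* "Proc. 13th Ann. Conf. on Comp. Learning Theory" (2000). Journal version in *Machine Learning* **47** (2002), 133-151. Our citations follow the numbering of the conference version.

[16] T. Zhang. Covering number bounds of certain regularized linear function classes, *J. Machine Learning Research* **2** (2002), 527-550.

## A PROOF OF THE SMOOTHNESS INEQUALITY

Let $g(t)=\|s+tz\|_r^2$. It suffices to show that $g''\le2(r-1)\|z\|_r^2$. The function $g(t)-(r-1)\|z\|_r^2\,t^2$ is then concave, and comparing its values at $-1$, $0$ and $1$ gives the inequality.

If $r=2$, or if $s+tz=0$ for some $t$, then $g$ is a polynomial with $g''=2\|z\|_r^2$, and we are done. Otherwise $g=G^{2/r}$, where $G(t)=\sum_k|s_k+tz_k|^r$ is positive and twice continuously differentiable. Since $2/r\le1$, the term of $g''$ containing $(G')^2$ is nonpositive. Hence

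$$g''\le\frac2r\,G^{2/r-1}G''=2(r-1)\,G^{2/r-1}\sum_k|s_k+tz_k|^{r-2}z_k^2\le2(r-1)\|z\|_r^2 ,$$

where the last step is Hölder's inequality with exponents $r/(r-2)$ and $r/2$. ■
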